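\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Exact Convergence Range of Inertial DC Algorithms\\ for Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each splitting $Q=Q_1-Q_2$ of a symmetric matrix with $Q_1$ positive definite, we find all inertial parameters $\gamma\ge0$ for which the inertial DC algorithm converges on every linearly constrained quadratic program with Hessian $Q$ and finite optimal value. The range ends at
$\gamma_*=\min_{\|v\|=1}\max\{v^TQ_1v,\frac12v^T(Q_1+Q_2)v\}$.
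Within it, every iteration sequence converges R-linearly to a KKT point, and no qualification condition is needed. This answers a question of Cuong, Lim, Thieu and Yen. At $\gamma_*$ there are two possibilities. Either the algorithm fails on a polyhedron with at most six faces, or it converges on each polyhedron for some distance beyond $\gamma_*$. In the second case, the threshold for polyhedra with at most $N$ faces is $\gamma_*\big(1+2\pi^2N^{-2}+O(N^{-5/2})\big)$. An example with an explicit cycle is given.
\end{abstract}

\section{Introduction}

\textit{Indefinite quadratic programs under linear constraints} (IQPs) are NP-hard~\cite{PV}, so most methods for them aim at \textit{Karush-Kuhn-Tucker points} (KKT points); see~\cite{LTY} for the qualitative theory. A DC (Difference-of-Convex functions) algorithm splits the Hessian as $Q=Q_1-Q_2$ and solves a convex program with Hessian $Q_1$ at each step. The usual choices are the projection splitting $Q_1=\eta I$ and the proximal splitting $Q_2=\eta I$ of Pham Dinh et al.~\cite{PLA}. If the optimal value is finite, both algorithms converge R-linearly, even on unbounded constraint sets~\cite{Tuan,CLY}. The proofs rest on the error bound of Luo and Tseng~\cite{LT}.

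De Oliveira and Tcheou~\cite{OT} added an inertial term $\gamma(x^k-x^{k-1})$ to the DC algorithm. Cuong, Lim, Thieu and Yen~\cite{CLTY} combined it with the two splittings above and called the resulting methods \textbf{InDCA1} and \textbf{InDCA2}. With $\lambda_1(Q)$ and $\lambda_n(Q)$ denoting the smallest and largest eigenvalues, their parameters satisfy, respectively,
\begin{equation}\label{old}
0\le\gamma<\tfrac12\big(\eta-\lambda_n(Q)\big)\qquad\text{and}\qquad 0\le\gamma<\tfrac12\big(\eta+\lambda_1(Q)\big).
\end{equation}
They assumed a finite optimal value and a \textit{qualification condition} on the unbounded faces of the constraint set, and proved that each iteration sequence is bounded and approaches one connected component of the KKT point set~\cite[Theorems~4.1 and~4.2]{CLTY}. They asked whether the qualification condition can be dropped. Thieu~\cite{Thieu} has since proved convergence to a component without it, for a continuous-time projection scheme that has no inertia.

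Larger parameters are known to work for bounded sequences. You and Niu~\cite{YN} allow $\gamma$ up to the mean of the strong convexity moduli of the two DC components, which here means
\begin{equation}\label{YN}
0\le\gamma<\tfrac12\big(\lambda_1(Q_1)+\lambda_1(Q_2)\big).
\end{equation}
For the projection splitting this is essentially the step size rule of iPiano~\cite{iPiano}.

This paper has two aims. The first is a necessary and sufficient condition on $(Q_1,Q_2,\gamma)$ for convergence on all IQPs with Hessian $Q$ and finite optimal value (Theorem~\ref{T1}). The condition is exact for each individual pair of matrices, which need not commute. It contains~\eqref{old} and~\eqref{YN}, and it gives R-linear convergence to a single KKT point with no qualification or boundedness assumption. In particular, the question of~\cite{CLTY} has a positive answer. The second aim is to go past the end point $\gamma_*$ of this range. When $\gamma_*$ is itself admissible, we show that the number $N$ of faces of the constraint set governs how much more inertia is safe. The relative gain is asymptotic to $2\pi^2/N^2$, whatever the splitting and the dimension (Theorem~\ref{T2}).

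Several ingredients have known origins. We pass from an energy inequality to a linear rate as in~\cite{LT,Tuan,CLY}, and as Wen, Chen and Pong~\cite{WCP} did for an extrapolated gradient method. That technique alone would remove the qualification condition in the range~\eqref{old}. Our second energy is of the two-step kind used for symmetric neural networks~\cite{MW}, and combining inequalities with different time lags is the multiplier idea of~\cite{LRP}. Our scalar cycles are projections of the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut~\cite{GTD}; such projections were used for the unconstrained heavy-ball method by Fotopoulos et al.~\cite{FHDA}. We add a realization of these cycles on polygons for a prescribed splitting, the proof that they meet the energy bound exactly, and the face-counting argument of Subsection~\ref{faces}.

Section~\ref{S2} collects auxiliary results. Section~\ref{S3} describes the algorithm and derives the basic estimates. Section~\ref{S4} contains the two theorems and an example.

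\section{Preliminaries and Auxiliary Results}\label{S2}

Throughout, $n\ge2$. For a symmetric matrix $B$ we write $B[v]=\langle Bv,v\rangle$, and $B\succeq0$ (resp., $B\succ0$) means that $B$ is positive semidefinite (resp., definite). The normal cone to a closed convex set $C$ at $x$ is $N_C(x)$, and the metric projection onto $C$ is $P_C$. A sequence $\{x^k\}$ converges \textit{R-linearly} to $\bar x$ if its \textit{rate} $\limsup_k\|x^k-\bar x\|^{1/k}$ is less than~$1$.

We use three classical facts.
\begin{itemize}
\item \textit{Hoffman's bound}~\cite{Hoffman}. If a system $By\le d$ is solvable, then the distance from any $x$ to its solution set is at most $c\|(Bx-d)_+\|$, where $c$ depends only on $B$.
\item \textit{Yuan's lemma}~\cite{Yuan}. If $B_1,B_2$ are symmetric and $\max\{B_1[v],B_2[v]\}\ge0$ for all $v$, then $(1-t)B_1+tB_2\succeq0$ for some $t\in[0,1]$.
\item \textit{The discrete Wirtinger inequality}~\cite{FTT}. If $y_0,\dots,y_L$ are real and $y_0=y_L=0$, then $4\sin^2\frac{\pi}{2L}\sum_{l=0}^Ly_l^2\le\sum_{l=0}^{L-1}(y_{l+1}-y_l)^2$.
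\end{itemize}

\subsection{Indefinite QP Problems}

Given a symmetric $Q\in\R^{n\times n}$, and $q\in\R^n$, $A\in\R^{m\times n}$, $b\in\R^m$, we study the IQP
\begin{equation}\label{QP}
\min\big\{f(x):=\tfrac12Q[x]+\langle q,x\rangle\mid x\in C\big\},\qquad C:=\{x\in\R^n\mid Ax\ge b\}\ne\emptyset.
\end{equation}
Its optimal value is denoted by $f_*$, and its KKT point set is $C_*=\{x\in C\mid-\nabla f(x)\in N_C(x)\}$.

For $\alpha\subset\{1,\dots,m\}$, let $F_\alpha=\{x\in C\mid A_ix=b_i\ \forall i\in\alpha\}$, and let $\mathcal N_\alpha$ be the convex cone generated by the vectors $-A_i^T$, $i\in\alpha$. The points of $C$ whose active index set is exactly $\alpha$ form a \textit{pseudo-face}, on which $N_C(x)=\mathcal N_\alpha$. The nonempty pseudo-faces are the relative interiors of the nonempty faces of $C$, including $C$ itself. We call their number, which is at most $2^m$, the \textit{number of faces} of $C$. Note that
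\begin{equation}\label{orth}
\langle\xi,x-y\rangle=0\qquad\forall\xi\in\mathcal N_\alpha,\ \forall x,y\in F_\alpha.
\end{equation}

The next lemma is a form of the Luo--Tseng error bound~\cite{LT}. We prove it in order to record what the constant depends on.

\begin{lemma}\label{EB}
The set $f(C_*)$ is finite. There exist $\delta>0$, and $\kappa>0$ depending only on $Q$ and $A$, with the following property: if $x\in C$, $r\in\nabla f(x)+N_C(x)$ and $\|r\|\le\delta$, then some $\bar x\in C_*$ satisfies
$$\|x-\bar x\|\le\kappa\|r\|,\qquad|f(x)-f(\bar x)|\le\kappa\|r\|^2.$$
\end{lemma}

\begin{proof}
Write $\mathcal N_\alpha=\{\xi\mid B_\alpha\xi\le0\}$, with $B_\alpha$ depending only on $A$ and $\alpha$. Then $C_*$ is the union of the sets $S_\alpha=\{y\in F_\alpha\mid-B_\alpha\nabla f(y)\le0\}$. The identity
\begin{equation}\label{trap}
f(x)-f(y)=\tfrac12\langle\nabla f(x)+\nabla f(y),x-y\rangle
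\end{equation}
and~\eqref{orth} show that $f$ is constant on each $S_\alpha$.

The sets $\nabla f(F_\alpha)+\mathcal N_\alpha$ are polyhedral, hence closed. Choose $\delta>0$ so that those which do not contain $0$ contain no vector of norm at most $\delta$. Let $x,r$ be as in the statement and let $\alpha$ be the active set of $x$. Then $0\in\nabla f(F_\alpha)+\mathcal N_\alpha$, that is, $S_\alpha\neq\emptyset$. Since $x\in F_\alpha$ and $-B_\alpha\nabla f(x)\le-B_\alpha r$, Hoffman's bound gives $\bar x\in S_\alpha$ with $\|x-\bar x\|\le\kappa\|r\|$. By~\eqref{orth} and~\eqref{trap}, $f(x)-f(\bar x)=\frac12\langle r,x-\bar x\rangle$.
\end{proof}

\subsection{A Wirtinger Inequality with Approximate Zeros}

\begin{lemma}\label{W}
Let $K\ge2$ and $k<k'$ be integers, let $y_k,\dots,y_{k'}$ be real, and let $d_l\ge0$ for $k<l<k'$. Suppose that $\min_{l\in J}y_l^2\le\sum_{l\in J}d_l$ for every set $J$ of $K$ consecutive integers in $(k,k')$. Then
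$$\sum_{l=k}^{k'}y_l^2\le\frac{1+K^{-1/2}}{4\sin^2\frac\pi{2K}}\sum_{l=k}^{k'-1}(y_{l+1}-y_l)^2+8K^{3/2}\Big(y_k^2+y_{k'}^2+\sum_{k<l<k'}d_l\Big).$$
\end{lemma}

\begin{proof}
We select nodes, starting from $l_0=k$. If $l_r+K<k'$, let $l_{r+1}$ minimize $y_l^2$ over $\{l_r+1,\dots,l_r+K\}$. Otherwise put $l_{r+1}=k'$ and stop. Consecutive nodes are at most $K$ apart. Let $\tilde y$ be the piecewise affine interpolant of $y$ at the nodes. Between two consecutive nodes, the differences of $y-\tilde y$ are those of $y$ minus their mean, so their sum of squares is no larger. The discrete Wirtinger inequality on each gap therefore gives
$$4\sin^2\frac\pi{2K}\sum_l(y_l-\tilde y_l)^2\le\sum_l(y_{l+1}-y_l)^2.$$
For each $l$ there is a node $l_r$ with $|l-l_r|<K$ and $\tilde y_l^2\le y_{l_r}^2$. If $l_r\notin\{k,k'\}$, the hypothesis yields $y_{l_r}^2\le\sum_{|j-l|<2K}d_j$. Hence
$\sum_l\tilde y_l^2\le K(y_k^2+y_{k'}^2)+4K\sum_jd_j$.
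It remains to sum the inequalities $y_l^2\le(1+K^{-1/2})(y_l-\tilde y_l)^2+2K^{1/2}\tilde y_l^2$.
\end{proof}

\section{Inertial DC Algorithms for IQPs}\label{S3}

\subsection{The Algorithm and Its Critical Parameter}

A \textit{splitting} is a pair of symmetric matrices with $Q=Q_1-Q_2$ and $Q_1\succ0$. It is a DC decomposition if $Q_2\succeq0$, but we do not require this. Fix a splitting and $\gamma\ge0$. An \textit{iteration sequence} starts from $x^{-1},x^0\in C$ and continues by
\begin{equation}\label{alg}
x^{k+1}=\operatorname*{argmin}_{x\in C}\Big\{\tfrac12Q_1[x]+\big\langle q-Q_2x^k-\gamma(x^k-x^{k-1}),x\big\rangle\Big\}\qquad(k\ge0).
\end{equation}
It \textit{starts from rest} if $x^{-1}=x^0$, as in~\cite{OT,CLTY}. The splitting $(\eta I,\eta I-Q)$ gives \textbf{InDCA1}, and $(Q+\eta I,\eta I)$ gives \textbf{InDCA2}.

Put $\Delta_k=x^k-x^{k-1}$. Rule~\eqref{alg} is equivalent to the conditions $x^k\in C$ and
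\begin{equation}\label{xi}
\xi^k:=Q_2x^{k-1}+\gamma\Delta_{k-1}-Q_1x^k-q\in N_C(x^k)\qquad(k\ge1).
\end{equation}
We will use two other expressions for this vector:
\begin{equation}\label{xi2}
\xi^k=-\nabla f(x^k)-Q_2\Delta_k+\gamma\Delta_{k-1}=-\nabla f(x^{k-1})-Q_1\Delta_k+\gamma\Delta_{k-1}.
\end{equation}

\begin{definition}
Let $M=\frac12(Q_1+Q_2)=Q_1-\frac12Q$. The \textit{critical parameter} of the splitting is
\begin{equation}\label{crit}
\gamma_*=\min_{\|v\|=1}\max\{M[v],Q_1[v]\}>0.
\end{equation}
The splitting is \textit{of concave type} if $Q[v]<0$ for every minimizer $v$ in~\eqref{crit}.
\end{definition}

\begin{lemma}\label{Y}
One has $\gamma_*=\max_{t\in[0,1]}\lambda_1\big((1-t)M+tQ_1\big)$. If the splitting is of concave type, then $R:=M-\gamma_*I\succeq0$, and there is $c>0$ such that
\begin{equation}\label{coer}
\|z\|^2\le c\big(R[z]+|Q[z]|\big)\qquad\forall z\in\R^n.
\end{equation}
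\end{lemma}

\begin{proof}
Let $v$ be a minimizer in~\eqref{crit}. Testing with $v$ shows that the maximum is at most $\gamma_*$. Yuan's lemma gives $t\in[0,1]$ with $(1-t)M+tQ_1=M+\frac t2Q\succeq\gamma_*I$, which proves the formula. In the concave case $Q[v]<0$ and $M[v]=\gamma_*$, so $t=0$ and $R\succeq0$. A unit vector $z$ with $R[z]=Q[z]=0$ would be a minimizer in~\eqref{crit} with $Q[z]=0$, which is excluded. Now~\eqref{coer} follows by compactness.
\end{proof}

\subsection{Two Energies}

For $k\ge0$, put
$$u_k=\tfrac12(\Delta_{k+1}+\Delta_k),\qquad w_k=\tfrac12(\Delta_{k+1}-\Delta_k),\qquad\sigma_k=\langle\xi^{k+1},\Delta_{k+1}\rangle\ge0,$$
$$E_k=f(x^k)+\tfrac12M[\Delta_k],\qquad E_k'=\tfrac12\big(f(x^k)+f(x^{k-1})\big)+\tfrac14(Q_2+\gamma I)[\Delta_k].$$

\begin{lemma}\label{energy}
For every iteration sequence and every $k\ge0$,
\begin{align}
E_k-E_{k+1}&=\sigma_k+(M-\gamma I)[u_k]+(M+\gamma I)[w_k],\label{E1}\\
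E_k'-E_{k+1}'&\ge(Q_1-\gamma I)[u_k].\label{E2}
\end{align}
\end{lemma}

\begin{proof}
Expanding $f$ at $x^k$ and using~\eqref{xi2}, we get
$$f(x^k)-f(x^{k+1})=\sigma_k+M[\Delta_{k+1}]-\gamma\langle\Delta_k,\Delta_{k+1}\rangle.$$
Substituting $\Delta_{k+1}=u_k+w_k$ and $\Delta_k=u_k-w_k$ gives~\eqref{E1}. In the same way,
\begin{align*}
\tfrac12\big(f(x^{k-1})-f(x^{k+1})\big)&=-\langle\nabla f(x^k),u_k\rangle-\langle Qu_k,w_k\rangle\\
&=\langle\xi^{k+1},u_k\rangle+(Q_1-\gamma I)[u_k]+\langle(Q_2+\gamma I)u_k,w_k\rangle.
\end{align*}
The last term equals $\frac14(Q_2+\gamma I)[\Delta_{k+1}]-\frac14(Q_2+\gamma I)[\Delta_k]$. The first is nonnegative, because $2u_k=x^{k+1}-x^{k-1}$ and $x^{k-1}\in C$. This proves~\eqref{E2}.
\end{proof}

\begin{lemma}\label{rate}
If an iteration sequence satisfies $\sum_k\|\Delta_k\|^2<\infty$, then $f(x^k)$ has a finite limit $f_\infty$. If moreover, for some $c>0$,
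\begin{equation}\label{tail}
T_k:=\sum_{l>k}\|\Delta_l\|^2\le c\big(|f(x^k)-f_\infty|+|f(x^{k-1})-f_\infty|+\|\Delta_k\|^2\big)\qquad\forall k\ge0,
\end{equation}
then $\{x^k\}$ converges to a KKT point, with rate at most a number $\varrho<1$ that depends only on $c,Q_1,Q_2,\gamma,A$.
\end{lemma}

\begin{proof}
By~\eqref{xi2}, $r^k:=\nabla f(x^k)+\xi^k=\gamma\Delta_{k-1}-Q_2\Delta_k\to0$. For large $k$, let $\bar x^k\in C_*$ be given by Lemma~\ref{EB}. Then $\|\bar x^{k+1}-\bar x^k\|\to0$. For $x,y\in C_*$ we have $f(y)-f(x)\ge\frac12Q[y-x]$, and likewise with $x,y$ exchanged, so $|f(x)-f(y)|\le\frac12\|Q\|\|x-y\|^2$. Since $f(C_*)$ is finite, $f(\bar x^k)$ is eventually equal to a constant $f_\infty$. Thus $|f(x^k)-f_\infty|\le\kappa\|r^k\|^2$ for large $k$.

Now~\eqref{tail} gives $T_k\le c'(T_{k-3}-T_k)$ for large $k$, where $c'$ depends only on the listed data. Hence $\|\Delta_k\|=O(\varrho^k)$ with $\varrho^6=c'/(1+c')$, and $\{x^k\}$ converges with rate at most $\varrho$. Its limit is also the limit of $\{\bar x^k\}$, so it lies in the closed set $C_*$.
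\end{proof}

\subsection{Counting Faces}\label{faces}

In this subsection the splitting is of concave type, $\gamma_*\le\gamma\le\gamma_*+1$, the set $C$ has at most $N$ faces, and $K=\lfloor N/2\rfloor+3$. By~\eqref{E1} and Lemma~\ref{Y},
\begin{equation}\label{D}
D_k:=\sigma_k+R[u_k]+2\gamma_*\|w_k\|^2\le E_k-E_{k+1}+(\gamma-\gamma_*)\|u_k\|^2,
\end{equation}
and the three terms of $D_k$ are nonnegative. The energy can increase only when $D_k$ is small compared with $\|u_k\|^2$. The next proof shows that such a motion uses up two faces per step, so it cannot last much longer than $N/2$ steps.

\begin{lemma}\label{count}
There is $c_0>0$, depending only on $Q_1$ and $Q_2$, such that for every iteration sequence, every set $J$ of $K$ consecutive nonnegative integers and every coordinate $\nu\in\{1,\dots,n\}$,
$$\min_{l\in J}\,(\Delta_l)_\nu^2\le c_0\sum_{l\in J}D_l.$$
\end{lemma}

\begin{proof}
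Put $\omega=(\sum_{l\in J}D_l)^{1/2}$. The constants in $O(\cdot)$ below depend only on $Q_1$ and $Q_2$. For each $k\in J$ other than the first and the last, define
$$(y^{2k},\zeta^{2k})=\Big(x^k,\frac{\xi^k+\xi^{k+1}}2\Big),\qquad(y^{2k+1},\zeta^{2k+1})=\Big(\frac{x^k+x^{k+1}}2,\xi^{k+1}\Big).$$
These are $2(K-2)>N$ pairs. With $k=\lfloor j/2\rfloor$, inclusion~\eqref{xi} gives $\langle\zeta^j,x-y^j\rangle\le\sigma_k/2$ for all $x\in C$. As in the Br{\o}ndsted--Rockafellar theorem~\cite{BR}, we move each pair onto the graph of $N_C$. Let
$$\tilde y^j=P_C(y^j+\zeta^j),\qquad e^j=\tilde y^j-y^j,\qquad\tilde\zeta^j=\zeta^j-e^j\in N_C(\tilde y^j).$$
Since $y^j\in C$, we have $\langle\tilde\zeta^j,e^j\rangle\ge0$. Hence $\|e^j\|^2\le\langle\zeta^j,e^j\rangle\le\sigma_k/2\le\omega^2$.

By~\eqref{xi2}, $\xi^{k+1}-\xi^k=-Q\Delta_{k+1}-2Q_2w_k+2\gamma w_{k-1}$. Also $\Delta_{k+1}=u_k+w_k$, $\Delta_{k+2}=u_k+w_k+2w_{k+1}$, and $w_l=O(\omega)$ for $l\in J$. So consecutive pairs satisfy
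\begin{equation}\label{incr}
2(\tilde y^{j+1}-\tilde y^j)=u_{\lfloor j/2\rfloor}+O(\omega),\qquad2(\tilde\zeta^{j+1}-\tilde\zeta^j)=-Qu_{\lfloor j/2\rfloor}+O(\omega).
\end{equation}
Two of the points, say $\tilde y^i$ and $\tilde y^j$ with $i<j$, lie in the same pseudo-face. By~\eqref{orth}, $\langle\tilde\zeta^j-\tilde\zeta^i,\tilde y^j-\tilde y^i\rangle=0$. Let $z$ be the mean of the vectors $u_{\lfloor h/2\rfloor}$, $i\le h<j$. Averaging~\eqref{incr} yields
$$\langle-Qz+O(\omega),\,z+O(\omega)\rangle=0,$$
so $|Q[z]|=O(\omega\|z\|+\omega^2)$. By convexity, $R[z]\le\omega^2$. Then~\eqref{coer} gives $\|z\|=O(\omega)$.

The vector $z$ is a convex combination of the $\Delta_l$, $l\in J$. If the numbers $(\Delta_l)_\nu$, $l\in J$, are all positive or all negative, one of them has modulus at most $\|z\|$. Otherwise $(\Delta_l)_\nu(\Delta_{l+1})_\nu\le0$ for some $l\in J$, and then $|(\Delta_l)_\nu|\le2\|w_l\|=O(\omega)$.
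\end{proof}

Define
\begin{equation}\label{Gamma}
\Gamma_N=\frac{1+K^{-1/2}}{2\gamma_*\sin^2\frac\pi{2K}}+8nc_0K^{3/2}=\frac{N^2}{2\pi^2\gamma_*}+O(N^{3/2}),
\end{equation}
and fix $N_0$, depending only on the splitting, such that $\Gamma_N\ge1$ and $\gamma_*\Gamma_N\ge16K^{3/2}$ for $N\ge N_0$.

\begin{lemma}\label{beyond}
If $N\ge N_0$, $\gamma_*\le\gamma<\gamma_*+1/\Gamma_N$ and $f_*>-\infty$, then every iteration sequence converges to a KKT point, with rate at most a number $\varrho<1$ that depends only on $Q_1,Q_2,\gamma,A,N$.
\end{lemma}

\begin{proof}
Let $0\le k<k'$ and $S=\sum_{l=k}^{k'}\|\Delta_l\|^2$. By Lemma~\ref{count}, we may apply Lemma~\ref{W} to each coordinate of $\Delta_l$, with $d_l=c_0D_l$. Adding the results and using $\|\Delta_{l+1}-\Delta_l\|^2\le2D_l/\gamma_*$, we obtain
$$S\le\Gamma_N\sum_{l=k}^{k'-1}D_l+8K^{3/2}\big(\|\Delta_k\|^2+\|\Delta_{k'}\|^2\big).$$
By~\eqref{D}, $\sum_{l=k}^{k'-1}D_l\le E_k-E_{k'}+(\gamma-\gamma_*)S$. Moreover, $8K^{3/2}I\preceq\frac12\Gamma_NM$. Therefore
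$$\big(1-(\gamma-\gamma_*)\Gamma_N\big)S\le\Gamma_N\big(f(x^k)-f(x^{k'})+M[\Delta_k]\big).$$
Since $f(x^{k'})\ge f_*$, the series $\sum_l\|\Delta_l\|^2$ converges. By Lemma~\ref{rate}, $f(x^{k'})\to f_\infty$. Letting $k'\to\infty$ gives~\eqref{tail}, and the second part of Lemma~\ref{rate} applies.
\end{proof}

\subsection{Periodic Iteration Sequences}

\begin{lemma}\label{cycle}
Let $\|v\|=1$, $a_1=Q_1[v]$, $a_2=Q_2[v]$, and
$$G(\theta)=(a_2+\gamma)e^{-\mathrm i\theta}-\gamma e^{-2\mathrm i\theta}-a_1.$$
Suppose that $\theta=\pi p/L$ with integers $0<p<L$, that $G(\theta)\ne0$, and that $|\arg G(\theta)|<\pi/(2L)$. Then there exist $q$ and a polytope $C$ of dimension at most two that admit a nonconstant periodic iteration sequence starting from rest. If $p=1$, then $C$ has at most $2L+1$ faces.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, put $s_k=\cos\big((k+\frac12)\theta\big)$. This sequence is periodic, and $s_{-1}=s_0\ne s_1$. With $\psi=\arg G(\theta)$,
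$$\zeta_k:=(a_2+\gamma)s_{k-1}-\gamma s_{k-2}-a_1s_k=|G(\theta)|\cos\big((k+\tfrac12)\theta+\psi\big).$$
Let $\varphi_k,\varphi_k'\in[0,\pi]$ be the distances to $2\pi\mathbb Z$ from $(k+\frac12)\theta$ and from $(k+\frac12)\theta+\psi$. Then $\varphi_k\in\frac\theta2+\frac\pi L\mathbb Z$ and $|\varphi_k-\varphi'_k|<\pi/(2L)$. If $s_k<s_l$, then $\varphi_k\ge\varphi_l+\pi/L$, so $\varphi'_k>\varphi'_l$ and $\zeta_k<\zeta_l$.

We can thus choose a continuous piecewise affine function $g$ whose slope between any two neighboring values $\tau<\tau'$ of $\{s_k\}$ lies strictly between $\max\{\zeta_k\mid s_k=\tau\}$ and $\min\{\zeta_k\mid s_k=\tau'\}$. It satisfies
\begin{equation}\label{strict}
g(s_l)-g(s_k)>\zeta_k(s_l-s_k)\qquad\text{whenever }s_l\ne s_k.
\end{equation}
Take a unit vector $v'\perp v$ and $\varepsilon>0$, and put
$$x^k=s_kv+\varepsilon g(s_k)v',\qquad C=\operatorname{conv}\{x^k\mid k\in\mathbb Z\},\qquad q=\varepsilon^{-1}v'.$$
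As $\varepsilon\to0$, the vector $\xi^k$ defined in~\eqref{xi} satisfies $\langle\xi^k,v\rangle=\zeta_k+O(\varepsilon)$ and $\langle\xi^k,v'\rangle=-\varepsilon^{-1}+O(1)$. Hence
$$\langle\xi^k,x^l-x^k\rangle=\zeta_k(s_l-s_k)-\big(g(s_l)-g(s_k)\big)+O(\varepsilon).$$
By periodicity there are finitely many such expressions. By~\eqref{strict}, all those with $x^l\ne x^k$ are negative for small $\varepsilon$. Then $\xi^k\in N_C(x^k)$ for all $k$, so $\{x^k\}_{k\ge-1}$ is an iteration sequence. If $p=1$, then $s_k$ takes $L$ values, and $C$ has at most $L$ vertices and $L$ edges.
\end{proof}

\section{Convergence Theorems}\label{S4}

The first theorem describes all inertial parameters that are safe for a given splitting.

\begin{theorem}\label{T1}
For a splitting $Q=Q_1-Q_2$ and a number $\gamma\ge0$, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] Either $-\lambda_1(M)<\gamma<\gamma_*$, or $\gamma=\gamma_*$ and the splitting is of concave type.
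\item[{\rm(b)}] For all $q,A,b$ such that~\eqref{QP} has a finite optimal value, every iteration sequence converges R-linearly to a KKT point. The rate is at most a number $\varrho<1$ that depends only on $Q_1,Q_2,\gamma,A$.
\item[{\rm(c)}] For all $q,A,b$ such that~\eqref{QP} has a finite optimal value, every iteration sequence starting from rest satisfies $\|x^{k+1}-x^k\|\to0$.
\end{itemize}
If $\gamma>\max\{\gamma_*,-\lambda_1(M)\}$, then~{\rm(c)} is violated by a periodic sequence on a polytope of dimension at most two.
\end{theorem}

For a DC decomposition $M\succ0$, so the lower bound in~(a) holds automatically.

\begin{proof}
(a) $\Rightarrow$ (b). If $\gamma=\gamma_*$ and the splitting is of concave type, apply Lemma~\ref{beyond} with $N=\max\{2^m,N_0\}$. Suppose now that $-\lambda_1(M)<\gamma<\gamma_*$. By Lemma~\ref{Y} and continuity, there is $t\in[0,1)$ with $H:=M+\frac t2Q\succ\gamma I$. Put $W_k=(1-t)E_k+tE'_k$. Lemma~\ref{energy} gives
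\begin{equation}\label{desc}
W_k-W_{k+1}\ge(H-\gamma I)[u_k]+(1-t)(M+\gamma I)[w_k]\ge c\|\Delta_{k+1}\|^2,
\end{equation}
where $c>0$ depends only on $Q_1,Q_2,\gamma$.

\smallskip
{\sc Claim.} \textit{$W_k\ge f_*$ for all $k$.}

\smallskip
The number $\frac12\big(f(x^k)+f(x^{k-1})\big)$ is at least $f_*$. It also equals $f\big(\frac12(x^k+x^{k-1})\big)+\frac18Q[\Delta_k]$. So it is at least $f_*+\frac s8Q[\Delta_k]$ for each $s\in[0,1]$. For $s=t+t(1-t)$ we have
$$\frac s8Q+\frac{1-t}2M+\frac t4(Q_2+\gamma I)=\frac t4(M+\gamma I)+\frac{1-t}4(M+H)\succ0.$$
It follows that $W_k\ge f_*+\frac{1-t}2\big(f(x^k)-f(x^{k-1})\big)$. The sequence $\{W_k\}$ is nonincreasing. If one of its terms were below $f_*$, then $f(x^k)$ would drop by at least a fixed positive amount at each later step. This contradicts $f_*>-\infty$ and proves the claim.

\smallskip
By the claim and~\eqref{desc}, $\sum_k\|\Delta_k\|^2<\infty$. By Lemma~\ref{rate}, $W_k\to f_\infty$. Summing~\eqref{desc} gives $cT_k\le W_k-f_\infty$, which implies~\eqref{tail}. Thus~(b) follows from Lemma~\ref{rate}.

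The implication (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Suppose that~(a) fails. The four cases below cover all possibilities. In each we choose a unit vector $v$ and write $a_1=Q_1[v]>0$ and $a_2=Q_2[v]$.

\smallskip
\noindent\textbf{Case 1:} \textit{$\gamma\le-\lambda_1(M)$, or $\gamma=\gamma_*$ and some minimizer in~\eqref{crit} has $Q[v]>0$.} In the first situation choose $v$ with $a_1+a_2+2\gamma\le0$. In the second take that minimizer, so that $a_1=\gamma$. In both, $a_1>a_2$. Let $C=\R v$, $q=0$ and $x^{-1}=x^0=v$. Then $f_*=0$ and $x^k=s_kv$, where $a_1s_{k+1}=(a_2+\gamma)s_k-\gamma s_{k-1}$. The polynomial $\chi(z)=a_1z^2-(a_2+\gamma)z+\gamma$ has $\chi(1)>0$. Either $\chi(-1)\le0$ or its roots have product $1$. So the roots $z_1,z_2$ differ from $1$, and we may assume $|z_1|\ge1$. From $s_k-z_2s_{k-1}=z_1^k(1-z_2)$ we get
$$|(s_{k+1}-s_k)-z_2(s_k-s_{k-1})|\ge|z_1-1||z_2-1|>0\qquad\forall k\ge0.$$
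Hence~(c) fails.

\smallskip
\noindent\textbf{Case 2:} \textit{$\gamma=\gamma_*$ and some minimizer $v$ has $Q[v]=0$.} Here $a_1=a_2=\gamma$. Choose a unit vector $v'\perp v$ with $\langle Qv,v'\rangle\ge0$. For small $\varepsilon>0$, put
$$x^{-1}=x^0=-v+\varepsilon v',\qquad x^k=(k-1)v\quad(k\ge1),$$
$$C=\operatorname{conv}\{0,x^0\}+\R_+v,\qquad q=2\gamma\varepsilon^{-1}v'.$$
The set $C$ has six faces. Its points are of the form $sv+\tau v'$ with $s\ge-1$ and $0\le\tau\le\varepsilon$. At such points $f=s\tau\langle Qv,v'\rangle+\frac12\tau^2Q[v']+2\gamma\tau/\varepsilon$, so $f_*>-\infty$. Both $\langle\xi^1,v\rangle$ and $\langle\xi^1,x^0\rangle$ equal $-\gamma+O(\varepsilon)$, so $\xi^1\in N_C(0)$. For $k\ge2$, formula~\eqref{xi2} gives $\langle\xi^k,v\rangle=0$ and $\langle\xi^k,v'\rangle\le\|Q_2\|-2\gamma/\varepsilon<0$, so $\xi^k\in N_C(x^k)$. Thus $\{x^k\}$ is an iteration sequence, and it violates~(c).

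\smallskip
In the remaining cases $\gamma>\max\{\gamma_*,-\lambda_1(M)\}$, and $v$ is a minimizer in~\eqref{crit}. Then $a_1<\gamma$ and $|a_1+a_2|<2\gamma$. We verify the hypothesis of Lemma~\ref{cycle}.

\smallskip
\noindent\textbf{Case 3:} \textit{$a_2<\gamma$.} Since $a_2>-3\gamma$, there is $\theta_0\in(0,\pi)$ with $2\gamma\cos\theta_0=a_2+\gamma$. The identity
$$G(\theta)=\gamma-a_1+e^{-\mathrm i\theta}(a_2+\gamma-2\gamma\cos\theta)$$
shows that $G(\theta_0)>0$. By Dirichlet's approximation theorem, there are fractions $p/L$, not necessarily reduced, with $L$ arbitrarily large and $|\theta_0/\pi-p/L|\le L^{-2}$. Along them $\arg G(\pi p/L)=O(L^{-2})$, so Lemma~\ref{cycle} applies for large $L$.

\smallskip
\noindent\textbf{Case 4:} \textit{$a_2\ge\gamma$.} Let $L\ge3$ be any integer such that $\theta=\pi/L$ satisfies $2\gamma\cos\theta>a_1+a_2$. Direct computation gives
\begin{align*}
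\operatorname{Im}\big(G(\theta)e^{\mathrm i\theta/2}\big)&=\sin\tfrac\theta2\,\big(2\gamma\cos\theta-a_1-a_2\big)>0,\\
\operatorname{Im}\big(G(\theta)e^{-\mathrm i\theta/2}\big)&=\sin\tfrac\theta2\,\big(a_1-a_2+2\gamma\cos2\theta-2a_2\cos\theta\big)<0.
\end{align*}
The second sign follows from $a_1<a_2$ and $\gamma\cos2\theta\le a_2\cos\theta$. Hence $G(\theta)\ne0$ and $|\arg G(\theta)|<\theta/2$, and Lemma~\ref{cycle} applies with $p=1$.
\end{proof}

\begin{corollary}\label{C1}
Write $\lambda_i=\lambda_i(Q)$ and let $\gamma\ge0$. Property~{\rm(b)} of Theorem~\ref{T1} holds
\begin{itemize}
\item[{\rm(i)}] for \textbf{InDCA1} with $\eta>0$ if and only if
$$\tfrac12\lambda_n-\eta<\gamma<\eta\quad\text{when }\lambda_n\ge0,\qquad\gamma\le\eta-\tfrac12\lambda_n\quad\text{when }\lambda_n<0;$$
\item[{\rm(ii)}] for \textbf{InDCA2} with $\eta>\max\{0,-\lambda_1\}$ if and only if
$$\gamma<\eta+\lambda_1\quad\text{when }\lambda_1\ge0,\qquad\gamma\le\eta+\tfrac12\lambda_1\quad\text{when }\lambda_1<0.$$
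\end{itemize}
In particular, Theorems~4.1 and~4.2 of~\cite{CLTY} hold without the qualification condition.
\end{corollary}

\begin{proof}
For \textbf{InDCA1}, $\lambda_1(M)=\eta-\frac12\lambda_n$, and the function minimized in~\eqref{crit} is $\eta+\max\{0,-\frac12Q[v]\}$. An eigenvector for $\lambda_n$ is a minimizer, and the type is concave exactly when $\lambda_n<0$. For \textbf{InDCA2}, $M\succ0$, and the function is $\eta+\max\{Q[v],\frac12Q[v]\}$. The minimizers are the unit eigenvectors for $\lambda_1$, and the type is concave exactly when $\lambda_1<0$. Now apply Theorem~\ref{T1}. The resulting ranges contain those in~\eqref{old}.
\end{proof}

For $\lambda_n>0$, the range in~(i) is Polyak's stability region for the heavy-ball method on unconstrained strongly convex quadratics~\cite{Polyak}. So neither linear constraints nor negative eigenvalues shrink that region.

The cycles in Case~4 need more and more vertices as $\gamma$ decreases to $M[v]$. Our second theorem shows that, for splittings of concave type, they use asymptotically the fewest faces possible. Let $\gamma_N$ be the infimum of those $\gamma\ge\gamma_*$ for which some problem~\eqref{QP} with a finite optimal value and at most $N$ faces has a nonconvergent iteration sequence.

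\begin{theorem}\label{T2}
If the splitting is not of concave type, then $\gamma_N=\gamma_*$ for all $N\ge6$. If it is of concave type, then $\gamma_N>\gamma_*$ for all $N$, and
\begin{equation}\label{asym}
\gamma_N=\gamma_*\Big(1+\frac{2\pi^2}{N^2}+O\big(N^{-5/2}\big)\Big)\qquad(N\to\infty),
\end{equation}
with an implied constant depending only on the splitting. In that case, if $N\ge N_0$ and $0\le\gamma<\gamma_*+1/\Gamma_N$, then on every problem with a finite optimal value and at most $N$ faces, each iteration sequence converges R-linearly to a KKT point.
\end{theorem}

\begin{proof}
The first assertion follows from Cases~1 and~2 above, where $C$ has one face and six faces, respectively.

Let the splitting be of concave type, so that $M\succ0$. The last assertion follows from Theorem~\ref{T1} for $\gamma<\gamma_*$ and from Lemma~\ref{beyond} for $\gamma\ge\gamma_*$. With~\eqref{Gamma}, it gives
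$$\gamma_N\ge\gamma_*+\frac1{\Gamma_N}=\gamma_*\Big(1+\frac{2\pi^2}{N^2}+O\big(N^{-5/2}\big)\Big)\qquad(N\ge N_0).$$
Since $\gamma_N$ is nonincreasing in $N$, we get $\gamma_N>\gamma_*$ for every $N$.

For the upper bound, take a minimizer $v$ in~\eqref{crit}. Then $a_1<\gamma_*=\frac12(a_1+a_2)<a_2$. Put $L=\lfloor(N-1)/2\rfloor$. For large $N$ the interval $\big(\gamma_*/\cos(\pi/L),\,a_2\big]$ is nonempty. For each $\gamma$ in it, Case~4 yields a nonconstant periodic sequence on a polytope with at most $2L+1\le N$ faces. Therefore
$$\gamma_N\le\frac{\gamma_*}{\cos(\pi/L)}=\gamma_*\Big(1+\frac{2\pi^2}{N^2}+O\big(N^{-3}\big)\Big),$$
and~\eqref{asym} follows.
\end{proof}

Formula~\eqref{asym} applies to \textbf{InDCA2} whenever $Q$ has a negative eigenvalue, with $\gamma_*=\eta+\frac12\lambda_1(Q)$. The following example compares the ranges and exhibits a cycle.

\begin{example}
Let $Q=\operatorname{diag}(2,-2)$ and $\eta=3$, as in the example of~\cite{CLTY}. The admissible values of $\gamma\ge0$ are as follows.
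\begin{center}
\begin{tabular}{l|c|c|c}
Splitting & Range~\eqref{old} & Range~\eqref{YN} & Exact range\\\hline
\textbf{InDCA1} & $\gamma<1/2$ & $\gamma<2$ & $\gamma<3$\\
\textbf{InDCA2} & $\gamma<1/2$ & $\gamma<2$ & $\gamma\le2$\\
$Q_1=\operatorname{diag}(3,2)$, $Q_2=\operatorname{diag}(1,4)$ & not covered & $\gamma<3/2$ & $\gamma<5/2$
\end{tabular}
\end{center}
In the last row, $\gamma_*=\min_{\tau\in[0,1]}\max\{3-\tau,2+\tau\}=5/2$, while $\lambda_1(M)=\lambda_1(Q_1)=2$. So neither inequality of Lemma~\ref{energy} gives descent on the whole range by itself.

For \textbf{InDCA2}, Theorem~\ref{T2} gives $\gamma_N=2+4\pi^2N^{-2}+O(N^{-5/2})$. To see a cycle, take $\gamma=3$, $q=(224,0)$ and
$$C=\{x\in\R^2\mid0\le x_1\le1,\ |x_2|\le5+7x_1\}.$$
From $x^{-1}=x^0=(1,12)$ one obtains
$$x^1=(0,5),\qquad x^2=(0,-5),\qquad x^3=x^4=(1,-12).$$
Indeed, the vectors in~\eqref{xi} are
$$\xi^1=(-221,31),\quad\xi^2=(-227,-1),\quad\xi^3=(-229,-33),\quad\xi^4=(-223,-45),$$
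and each has a negative scalar product with both edge directions leaving the corresponding vertex. By the symmetry $x_2\mapsto-x_2$, the sequence has period eight. Since $C$ is bounded, the qualification condition of~\cite{CLTY} holds here.
\end{example}

The necessity statements above concern convergence. Boundedness alone can hold for larger $\gamma$: if $Q$ is negative definite, a finite optimal value already forces $C$ to be bounded. This leaves a question: \textit{for which splittings is $\gamma_*$ also the threshold for the boundedness of all iteration sequences?}

\end{document}
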